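# Mistuned static gains give optimal linear growth of amplification in a predecessor-following platoon with two integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study platoons of $N$ identical vehicles that share one linear controller and differ only in the static weights on their front and rear spacing errors. The open loop has two integrators, no other imaginary poles, and phase lead at low frequencies. It is stabilized by every gain in $(0,1]$, and the Laplacian eigenvalues are confined to that interval. If the rear weights vanish and the front weights are bounded away from zero, the amplification is known to grow exponentially. We give one explicit infinite sequence of front weights for which the amplification from any vehicle to the $n$th is only $O(n)$, with no rear measurement. No weights in this class, bidirectional or not, give sublinear amplification from the leader to the last vehicle. When disturbances act on all vehicles, the least $\mathcal H_\infty$ norm from disturbances to positions has exact order $N^{7/2}$ without rear measurements. With them it has order $N^3$, up to a logarithmic factor.

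## I. Introduction

The simplest way to control a platoon is *predecessor following*, in which every vehicle regulates only the gap ahead of it. With identical controllers and two integrators in the open loop, the motion of the leader is amplified exponentially along the platoon [2].

*Symmetric bidirectional control* uses a rear sensor as well, and its amplification grows only linearly [3], [4]. For double integrators with PD control and disturbances at all vehicles, the $\mathcal H_\infty$ norm has order $N^3$ in the symmetric scheme and is exponential under predecessor following [5]. Constant asymmetry brings the exponential growth back, a phenomenon called *harmonic instability* [6].

Herman, Martinec, Hurák and Šebek [1] let the weights vary along the platoon. They factored the leader-to-last transfer function over the Laplacian eigenvalues, and traced harmonic instability to a uniform lower bound on the Fiedler eigenvalue. Other transfer functions are treated in [7]. Lower bounds for heterogeneous strings under uniform performance requirements appear in [8].

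Heterogeneity can also help, as in the mistuning of bidirectional platoons [9]. For predecessor following, the design in [10] uses gains that grow without bound. Closest to our work is Pates [11], who keeps the amplification from the leader bounded by designing a different dynamic controller for each vehicle. The time scales of those loops grow geometrically along the platoon, and [11] proposes the study of simply parametrized control laws instead.

The product form of [1] raises a different possibility. It shows that, seen from its last vehicle, every bidirectional platoon is a predecessor-following one whose gains are the Laplacian eigenvalues. What, then, does the rear sensor contribute? Can static gains alone give linear growth between *all* pairs of vehicles, without retuning when new vehicles join? Can any weights do better? The table gives our answers, as orders of growth under Assumption 1 below and for eigenvalues in $(0,1]$.

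| Measure | Best predecessor following | Best bidirectional |
|---|---|---|
| Leader to last vehicle, $\gamma_N$ | $N$ | $N$ |
| All inputs to all positions, maximum norm, $\Gamma_{N,\infty}$ | $N^3$ | $N^3$ |
| All inputs to all positions, $\mathcal H_\infty$ norm, $\Gamma_{N,2}$ | $N^{7/2}$ | between $(N/\log N)^3$ and $N^3$ |

One gain sequence attains the whole middle column for every $N$ and every such open loop. Unlike the designs in [10] and [11], it leaves the controller dynamics unchanged and keeps the $n$th gain between $c/n^2$ and $1$.

A related ordering problem is known for Chebyshev step sizes in iterative methods [12], [13]. There the partial products of a polynomial must stay small on an interval. Here they must stay away from zero on a curve tangent to the interval that contains their roots.

Section II sets up the model. Section III constructs the gains, and Section IV proves the lower bounds. Special cases and limitations follow in Section V.

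## II. Preliminaries and model

The leader has index $0$ and the followers have indices $1,\dots,N$.

*Notation.* We write $\jmath=\sqrt{-1}$, $e_n$ for a canonical basis vector and $\mathbf 1$ for the vector of ones. The $\mathcal H_\infty$ norm is $\|\cdot\|_\infty$, and the matrix norm induced by the $\ell_p$ norm is $|\cdot|_p$. The positive constants $c,C$ depend only on the open loop and may change from line to line.

### A. System model

As in [1], a vehicle and its controller form a strictly proper real rational open loop $M(s)=\psi(s)/\phi(s)$. The position deviations obey
$$
y_n=M(s)\big[\mu_n(y_{n-1}-y_n)-\mu_n\epsilon_n(y_n-y_{n+1})+d_n\big].
$$
Here $\mu_n>0$, $\epsilon_n\ge0$, $\epsilon_N=0$, and $d_n$ is an external input. Predecessor following is the case in which all $\epsilon_n$ vanish.

**Assumption 1.** Near the origin, $M(s)=\kappa s^{-2}(1+\beta s+O(s^2))$ with $\kappa,\beta>0$. There are no other poles of $M$ on the imaginary axis. The polynomial $\phi+\lambda\psi$ is Hurwitz for all $0<\lambda\le1$.

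This assumption is in force throughout. Any stabilizing range $(0,\Lambda]$ becomes $(0,1]$ after rescaling $M$.

Let $L$ be the reduced Laplacian. It is the $N\times N$ tridiagonal matrix with
$$
L_{n,n-1}=-\mu_n,\qquad L_{nn}=\mu_n(1+\epsilon_n),\qquad L_{n,n+1}=-\mu_n\epsilon_n .
$$
Its eigenvalues $\lambda_n$ are real and positive [1, Lem. 1], and the smallest is the Fiedler eigenvalue.

**Definition 1.** A platoon is *admissible* if all $\lambda_n\le1$.

The matrix $L$ has the same diagonal and eigenvalues as a symmetric tridiagonal matrix. Hence admissibility implies $\mu_n\le1$ for all $n$. For predecessor following the two conditions are equivalent.

### B. Transfer functions

Put $z(s)=-1/M(s)$. Then $y=H(s)(d+\mu_1e_1y_0)$, where $H=(L-zI)^{-1}$. The transfer function from $y_0$ to $y_N$ has the product form [1, Thm. 2]
$$
T_N=\mu_1H_{N1}=\prod_{n=1}^N\Big(1-\frac z{\lambda_n}\Big)^{-1}.\tag{1}
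$$
Since $L\mathbf 1=\mu_1e_1$, we also have
$$
T_N-1=z\,e_N^TH\mathbf 1 .\tag{2}
$$
Our performance measures are
$$
\gamma_N=\|T_N\|_\infty,\qquad \Gamma_{N,p}=\sup_{\omega}|H(\jmath\omega)|_p\quad(1\le p\le\infty).
$$
Admissible platoons satisfy $\Gamma_{N,p}\ge\gamma_N\ge1$. A family of stable platoons is *harmonically stable* if $\limsup\gamma_N^{1/N}\le1$ [6].

Under predecessor following, let $T_{i,n}$ be the transfer function from $y_{i-1}$ to $y_n$, for $i\le n$. Then
$$
T_{i,n}=\prod_{\nu=i}^n\Big(1-\frac z{\mu_\nu}\Big)^{-1},\qquad H_{ni}=\frac{T_{i,n}}{\mu_i},\tag{3}
$$
and $H_{ni}=0$ for $i>n$.

**Lemma 1.** *The function $z$ has the following properties.*

*a) If $r=|z(\jmath\omega)|^{1/2}\in(0,2]$, then $|1-z(\jmath\omega)/\lambda|\ge cr$ for all $\lambda\in(0,1]$.*

*b) Near $s=0$ we have $z=w^2$, where $w(s)=\jmath\kappa^{-1/2}s+O(s^2)$ is analytic. There is $t_*>0$ such that each $t\in(0,t_*]$ has a real frequency $\omega_t$ and a real $\eta_t$ with*
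$$
w(\jmath\omega_t)=t+\jmath\eta_t,\qquad|\eta_t|\le Ct^2,\qquad |z(\jmath\omega_t)-t^2|\le Ct^3\le t^2/2 .
$$

*Proof.* a) We have $z(\jmath\omega)=\kappa^{-1}\omega^2(1-\jmath\beta\omega+O(\omega^2))$. For $0<|\omega|\le\omega_0$ with $\omega_0$ small, the distance from $1$ to the line $\mathbb Rz$ is therefore $|\operatorname{Im}z|/|z|\ge cr$. The values $z(\jmath\omega)$ with $|\omega|\ge\omega_0$ and $|z|\le4$ form a compact set, which misses $[0,1]$ by Assumption 1. On that set $|1-z/\lambda|\ge|\lambda-z|\ge c$.

b) Take an analytic square root of $z(s)/s^2$, and invert the map $\omega\mapsto\operatorname{Re}w(\jmath\omega)$ near zero. ∎

## III. Harmonic stability of predecessor following

For a fixed $N$, one could take the eigenvalues of the symmetric platoon as gains. By (1), this gives $\gamma_N=O(N)$. However, if the gains are listed monotonically, half of the platoon consists of consecutive vehicles with gains bounded from below. That half amplifies exponentially [1, Cor. 2]. We need the right mixture of slow and fast vehicles in every long stretch.

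### A. The gain sequence

Let $x_l$ be the fractional part of $l(\sqrt5-1)/2$. Call an integer $l\ge1$ *retained* if $x_l\ge l^{-3/4}$. Define
$$
g(v)=v+\int_0^v\frac{d\xi}{\log(e+\xi)} .
$$
Its derivative is decreasing and lies in $(1,2]$. To each pair $(k,l)$, with $k\ge0$ an integer and $l$ retained, assign a value $t$ and a label $\tau$:
$$
t=2^{-k-1}(1+x_l),\qquad \tau=2^kg^{-1}(l)\ge 2^{k-1}l.\tag{4}
$$
We say that the pair belongs to *band* $k$, the interval $[2^{-k-1},2^{-k}]$. List all pairs by nondecreasing label, breaking ties by $k$. If the $n$th pair has value $t_n$ and label $\tau_n$, set
$$
\mu_n=t_n^2,\qquad\epsilon_n=0.\tag{5}
$$

In every long stretch the values $t_n$ are then almost uniformly distributed. The concavity of $g$ gives the slow bands a slight surplus, which will pay for the discretization error. Discarding small $x_l$ keeps apart the resonances on the two sides of a band boundary. The following lemma is proved in Appendix A.

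**Lemma 2.** *Let $A,m\ge0$. Let $X$ consist of the $x_l$ with retained $l\in[A,A+m]$, where either endpoint may be omitted. Distinct points of $X$ are at least $c/(1+m)$ apart. For every $f$ of bounded variation on $[0,1]$,*
$$
\Big|\sum_{x\in X}f(x)-m\int_0^1f\Big|\le C(1+m)^{1/4}\big(\sup|f|+\operatorname{Var}f\big).
$$

All pairs $(0,l)$ with retained $l<g(\tau_n)$ precede the $n$th pair. Lemma 2 with $f=1$ therefore gives $\tau_n\le g(\tau_n)\le Cn$. Together with (4), this yields
$$
\tau_n\le Cn,\qquad t_n\ge\frac1{4\tau_n},\qquad \frac c{n^2}\le\mu_n<1.\tag{6}
$$
By (4), at most $2^{1-k}\tau_N$ of the first $N$ vehicles belong to band $k$, and none does if $2^k>2\tau_N$. Hence
$$
\sum_{n=1}^N\frac1{\mu_n}\le\sum_{2^k\le2\tau_N}2^{1-k}\tau_N\,4^{k+1}\le CN^2.\tag{7}
$$

### B. Linear growth

**Theorem 1.** *For every open loop satisfying Assumption 1, the predecessor-following platoon (5) satisfies*
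$$
\|T_{i,n}\|_\infty\le Cn\qquad\text{for all }1\le i\le n .
$$
*In particular, it is harmonically stable. Moreover, $\Gamma_{N,p}\le CN^{3+1/p}$ for all $N$ and all $1\le p\le\infty$.*

*Proof.* Fix $i\le n$ and $\omega$, and put $r=|z(\jmath\omega)|^{1/2}$. If $r=0$ or $r>2$, every factor in (3) has modulus at most one. So let $0<r\le2$ and define $f(t)=\log|1-r^2/t^2|$. The triangle inequality and Lemma 1a give
$$
S:=-\log|T_{i,n}(\jmath\omega)|\ge\sum_{\nu=i}^n\max\{f(t_\nu),\log(cr)\}.\tag{8}
$$

Put
$$
a=\tau_i,\qquad b=\tau_n,\qquad Y=(b-a)r,\qquad Q=e+br .
$$
Let $K\ge-1$ be the integer with $2^{-K-1}<r\le2^{-K}$. The vehicles of band $k$ among $i,\dots,n$ give a set $X_k$ as in Lemma 2, with length
$$
m_k=g(2^{-k}b)-g(2^{-k}a)\le4Y2^{K-k}.\tag{9}
$$
Write $f_k(x)=f(2^{-k-1}(1+x))$ and $I_k=\int_0^1f_k$. We compare (8) with $\sum_km_kI_k$.

*Step 1: the averaged sum.* Direct integration gives
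$$
J_k:=\int_0^{2^{-k}}f(t)\,dt=2^{-k}\Phi(2^kr),
$$
where $\Phi(v)=(1+v)\log(1+v)+(1-v)\log|1-v|$. We have $\Phi(0)=0$ and $\Phi'(v)=\log\frac{1+v}{|1-v|}>0$, so $J_k>0$.

The numbers
$$
\rho_k=2^{k+1}m_k=2\int_a^bg'(2^{-k}\tau)\,d\tau
$$
are bounded and nondecreasing in $k$, and $J_k\to0$. With $\rho_{-1}=0$, summation by parts gives
$$
\sum_{k\ge0}m_kI_k=\sum_{k\ge0}\rho_k(J_k-J_{k+1})=\sum_{k\ge0}(\rho_k-\rho_{k-1})J_k .
$$
All terms of the last sum are nonnegative, and we keep only one.

If $K\le0$, the term $k=0$ is at least $2(b-a)\Phi(1/2)\ge cY$. If $K\ge1$, we keep the term $k=K$, for which $J_K\ge r\Phi(1/2)$. For $1/r\le\tau\le b$, the number $v=2^{-K}\tau$ lies in $[1,2br]$, so
$$
g'(v)-g'(2v)=\frac{\log\frac{e+2v}{e+v}}{\log(e+v)\log(e+2v)}\ge\frac c{\log^2Q}.
$$
Such $\tau$ fill a part of $[a,b]$ of length at least $(Y-1)/r$. In both cases,
$$
\sum_km_kI_k\ge\frac{cY}{\log^2Q}-C.\tag{10}
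$$

*Step 2: bands far from resonance.* Put $D_k=m_kI_k-\sum_{x\in X_k}f_k(x)$.

For $k\le K-2$, the function $f_k$ is monotone and $|f_k|\le C4^{k-K}$. Lemma 2 gives $D_k\le C4^{k-K}(1+m_k)^{1/4}$.

For $k\ge K+2$, it is monotone and $0\le f_k\le C(k-K)$. Then $D_k\le C(k-K)m_k^{1/4}$. This follows from Lemma 2 if $m_k\ge1$, and from $D_k\le m_kI_k$ if $m_k<1$.

Summing these bounds with the help of (9), we obtain
$$
\sum_{|k-K|\ge2}D_k\le C(1+Y)^{1/4}.\tag{11}
$$

*Step 3: bands near resonance.* In the bands with $|k-K|\le1$ we have $r/4\le t\le4r$ and $m_k\le8Y$. Let $\theta=c_0/(1+Y)$, and call a vehicle *resonant* if $|t_\nu-r|<\theta r$. By the separation in Lemma 2, we can fix $c_0\le1/10$ so that each band contains at most one resonant vehicle among $i,\dots,n$. The interval $(0.9r,1.1r)$ meets at most two bands, so there are at most two such vehicles.

Define
$$
\tilde f(t)=\log\max\Big\{\frac{|t-r|}r,\theta\Big\}+\log\frac{r(t+r)}{t^2}\ \ge f(t).
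$$
On these bands, the supremum of $|\tilde f|$ and the variation of $\tilde f$ are at most $C\log(2+Y)$. By Lemma 2, the sum of $\tilde f(t_\nu)$ over band $k$ is at least
$$
m_kI_k-C(1+Y)^{1/4}\log(2+Y).\tag{12}
$$
At nonresonant vehicles $\tilde f=f$, and at resonant ones $\tilde f\le C$. It remains to bound the terms of (8) that belong to resonant vehicles.

Suppose that a resonant vehicle exists. Then $r\ge c/b$ by (6), so $Q\le Cbr$. The resonant vehicle closest to $r$ thus contributes at least
$$
\log(cr)\ge\log(Q/b)-C.\tag{13}
$$

Suppose that there is a second one. The two lie in adjacent bands. Let $(k,l)$ be the pair with the larger value. By (4), $l\le2^{1-k}b\le CQ$. Since $l$ is retained, this value exceeds the common endpoint of the bands by at least $2^{-k-1}l^{-3/4}\ge crQ^{-3/4}$. The value farther from $r$ is at least half that distance from $r$. Its vehicle therefore contributes at least
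$$
-\tfrac34\log Q-C.\tag{14}
$$

Since $b\ge1/2$ and $r\le2$, the lower bounds in (13) and (14) are negative when $C$ is large. We may thus include both even if the corresponding vehicles are absent.

*Step 4: conclusion.* Combining (8) with (10)–(14) gives
$$
S\ge\frac{cY}{\log^2Q}-C(1+Y)^{1/4}\log(2+Y)+\frac14\log Q-\log b-C .
$$
We have $(1+Y)^{1/4}\log(2+Y)\le C(1+Y^{3/10})$. By Young's inequality,
$$
CY^{3/10}\le\frac{cY}{\log^2Q}+C'(\log Q)^{6/7}\le\frac{cY}{\log^2Q}+\frac14\log Q+C'' .
$$
Hence $S\ge-\log b-C$, and $|T_{i,n}(\jmath\omega)|\le Cb\le Cn$.

Finally, (3) and (7) bound every absolute row sum of $H(\jmath\omega)$ by $CN^3$. The inequality $|H|_p\le N^{1/p}|H|_\infty$ gives the last claim. ∎

## IV. Optimality

The lower bounds rest on the fact that a long product of closed loops always has a strong low-frequency resonance. The proof is in Appendix B.

**Lemma 3.** *There is $m_0$, depending only on $M$, with the following property. Let $m\ge m_0$ and let $t_1,\dots,t_m\in(0,1]$ be arbitrary. Put*
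$$
\sigma=\sum_{l=1}^m t_l^{-2},\qquad T=\prod_{l=1}^m(1-z/t_l^2)^{-1},
$$
*and suppose that $\|T\|_\infty\le m^9$. Then:*

*a) for some $k$ with $t_k\le t_*$,*
$$
|T(\jmath\omega_{t_k})|\ge\frac c{t_k}\big(1+t_k^2m^2+t_k^2\sigma\big)^5;
$$

*b) $\min_l t_l\le C(\log m)/m$.*

**Theorem 2.** *Under Assumption 1, every admissible platoon with $N\ge2$, whatever its weights $\mu_n$ and $\epsilon_n$, satisfies*
$$
\gamma_N\ge cN,\qquad\Gamma_{N,\infty}\ge cN^3,\qquad\Gamma_{N,2}\ge c\,(N/\log N)^3 .
$$

*Proof.* Since $\Gamma_{N,p}\ge\gamma_N\ge1$, we may assume that $N$ is large and $\gamma_N\le N^9$. Apply Lemma 3 to (1) with $t_l=\sqrt{\lambda_l}$. At the frequency $\omega_{t_k}$ from part a),
$$
|T_N|\ge ct_k^{-1}(1+t_k^2N^2)^5\ge cN\ge2 .
$$
At the same frequency $|z|\le2t_k^2$. By (2),
$$
|H|_\infty\ge\frac{|T_N-1|}{|z|}\ge ct_k^{-3}(1+t_k^2N^2)^5\ge cN^3 .
$$
For $t=\min_l t_l$, the matrix $H(\jmath\omega_t)$ has the eigenvalue $(t^2-z)^{-1}$. Its modulus is at least $ct^{-3}$ by Lemma 1b. Lemma 3b now gives the third bound. ∎

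Without rear measurements, a resonance excited at one vehicle is passed to many vehicles behind it. This costs a further factor $N^{1/p}$.

**Theorem 3.** *Under Assumption 1, every admissible predecessor-following platoon satisfies $\Gamma_{N,p}\ge cN^{3+1/p}$ for all $1\le p\le\infty$.*

*Proof.* Removing trailing vehicles replaces $H$ by a submatrix. We may therefore assume that $N=4^q$ with $q$ large. Suppose that $\Gamma_{N,p}\le c_1N^{3+1/p}$, where $c_1\le1$ will be chosen below. Put $t_n=\sqrt{\mu_n}$ and $\ell(m)=\min_{n\le m}t_n$.

Let $m=2^{-h}N$ for an integer $0\le h\le q$, and choose $i\le m/2$ with $t_i=\ell(m/2)$. For each $n\in(3m/4,m]$, the product $T_{i,n}$ has at least $m/4$ factors. By (3),
$$
\|T_{i,n}\|_\infty\le\Gamma_{N,p}\le N^4\le m^8\le(m/4)^9 .
$$
Write $\sigma_k=\sum_{l=i}^kt_l^{-2}$. Lemma 3a gives an index $k=k(n)\in[i,n]$ for which, because $\sigma_n\ge\sigma_k$,
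$$
|H_{ni}(\jmath\omega_{t_k})|\ge\frac c{t_i^2t_k}\big(1+t_k^2m^2+t_k^2\sigma_k\big)^5.\tag{15}
$$

We next find one frequency shared by many $n$. Define
$$
\pi_k=\frac{t_k^{-2}\sigma_k^{-3/2}}{3t_i}=\frac{t_k}{3t_i}\,(t_k^2\sigma_k)^{-3/2}.
$$
These weights satisfy
$$
\sum_{k=i}^m\pi_k\le\frac1{3t_i}\Big(t_i+\int_{\sigma_i}^\infty x^{-3/2}dx\Big)=1 .
$$
Hence some $k$ equals $k(n)$ for at least $\pi_km/4$ values of $n$.

Take the $\ell_p$ norm of column $i$ of $H(\jmath\omega_{t_k})$. Using (15), $\pi_k^{1/p}\ge\pi_k$ and $t_k\ge\ell(m)$, we get
$$
\Gamma_{N,p}\ge c\,\frac{m^{1/p}}{t_i^3}(1+t_k^2m^2)^{7/2}\ge c\,\frac{m^{1/p}}{\ell(m/2)^3}\max\{1,m\ell(m)\}^7 .
$$
With $B_h=N\ell(2^{-h}N)$, it follows that
$$
B_{h+1}^3\ge\frac c{c_1}\,2^{-h}\max\{1,2^{-h}B_h\}^7\qquad(0\le h\le q).
$$
Choose $c_1$ so that $c/c_1\ge64$. Then $B_1\ge4$, and $B_h\ge4^h$ implies $B_{h+1}\ge4^{h+1}$. Thus $B_{q+1}\ge4N$, which contradicts $t_n\le1$. ∎

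## V. Special cases and limitations

Assumption 1 holds for the double integrator with PD control, $M=\kappa(1+\beta s)/s^2$. By the Routh test, it also holds for the example of [1],
$$
M(s)=\frac{110s^2+43s+3}{s^2(s^2+2.9s+1)} .
$$

Consider next the symmetric platoon with $\mu_n=1/4$ for all $n$ and $\epsilon_n=1$ for $n<N$. Its matrix $L$ is symmetric, with eigenvalues $\sin^2\frac{(2k-1)\pi}{4N+2}\in[c/N^2,1]$. For $\lambda\in(0,1]$ we have $|\lambda-z(\jmath\omega)|\ge c\lambda^{3/2}$. This is immediate if $|z|\le\lambda/2$ or $|z|>4$, and follows from Lemma 1a otherwise. Hence $\Gamma_{N,2}\le CN^3$, which completes the table in Section I.

**Corollary 1.** *Under Assumption 1, and among admissible platoons with $N\ge2$, forbidding rear measurements raises the infimum of $\Gamma_{N,2}$ by a factor between $c\sqrt N$ and $C\sqrt N\log^3N$. It raises the infima of $\gamma_N$ and $\Gamma_{N,\infty}$ by at most a constant factor.*

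Theorem 1 is consistent with the main theorem of [1], because the Fiedler eigenvalue of (5) tends to zero. The harmonic instability of all platoons with $\epsilon_n\le\epsilon_{\max}<1$ in [1, Cor. 3] relies on a uniform lower bound on the $\mu_n$, which enters there as a normalization. Theorem 1 shows that this lower bound cannot be dropped, even for $\epsilon_{\max}=0$.

The design is not string stable, and Theorem 2 rules that out in the whole class. Its slow vehicles are rare: the count preceding (7) shows that at most a fraction $C\sqrt\delta$ of the gains lie below $\delta$. They do have a cost that our measures do not isolate. Under unit constant acceleration of the leader, the steady spacing error of vehicle $n$ is $1/(\kappa\mu_n)$. This can be of order $N^2$, whereas the symmetric platoon has errors of at most $4N/\kappa$.

We make no claim of robustness to errors in the gains. The lower bounds concern a common open loop with static weights. They do not cover vehicle-dependent controller dynamics [11], or different asymmetries in position and velocity [15].

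## VI. Conclusion

For open loops satisfying Assumption 1, a rear sensor is not needed to avoid exponential amplification. One sequence of bounded static gains gives linear growth between all pairs of vehicles, and no admissible bidirectional weights improve on that order. In the $\mathcal H_\infty$ norm from all inputs to all positions, the advantage of the rear sensor is a factor $\sqrt N$, up to logarithms. The exact order of this norm is $N^{7/2}$ for optimal predecessor following. For optimal bidirectional weights, a gap of $\log^3N$ between the bounds remains.

## Appendix A: Proof of Lemma 2

Let $\alpha=(\sqrt5-1)/2$. We use three classical facts [14, Ch. 2, Secs. 3 and 5].

1. For integers $q\ge1$, the distance from $q\alpha$ to the nearest integer is at least $c/q$.
2. For $q$ consecutive integers $l$, the number of $x_l$ in any interval $I\subset[0,1]$ differs from $q|I|$ by at most $C\log(2+q)$. The starting index is immaterial, since changing it rotates the points on the circle.
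3. By Koksma's inequality, for such a run, $|\sum f(x_l)-q\int_0^1f|\le C\log(2+q)\operatorname{Var}f$.

The first fact gives the separation. The number of positive integers in $[A,A+m]$ differs from $m$ by at most one. By the third fact, it remains to show that at most $C(1+m)^{1/4}$ of them are not retained.

Consider the integers in positions $2^h,\dots,2^{h+1}-1$ of the run. They are at least $2^h$, so those not retained have $x_l<2^{-3h/4}$. Their points $x_l$ are at least $c2^{-h}$ apart, so there are at most $C2^{h/4}$ of them. Summing over $2^h\le m+1$ gives the claim. ∎

## Appendix B: Proof of Lemma 3

We first establish two estimates. Throughout, $m$ is large.

*The lowest resonance.* Let $t=\min_l t_l$, and note that $t^2\le m/\sigma$. Suppose that $t\le t_*$. At the frequency $\omega_t$, Lemma 1b gives $|t_l^2-z|\le t_l^2-t^2/2$. The $l$th factor of $T$ therefore has modulus at least $\exp(t^2/(2t_l^2))$. A factor with $t_l=t$ has modulus at least $c/t$. Hence
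$$
|T(\jmath\omega_t)|\ge\frac ct\exp(t^2\sigma/2).\tag{16}
$$

*A Poisson estimate.* Since $M$ is strictly proper, there is $\Omega$ such that $|z(s)|\ge3$ for $|s|\ge\Omega$. For such $s$ we have $|T(s)|\le2^{-m}$. Suppose that
$$
|T(s)|\le D|1+ms|^P\quad\text{on the line }\operatorname{Re}s=\delta,
$$
where $\delta\ge0$, $D\ge1$ and $P\ge0$ is an integer.

The function $T(s)/(D(1+ms)^P)$ is bounded and analytic to the right of this line. The logarithm of its modulus is at most the Poisson integral of its boundary values. Seen from $\delta+v$ with $0<v\le1$, the part $|\operatorname{Im}s|\ge\Omega$ of the line has harmonic measure $\frac2\pi\arctan(v/\Omega)\ge cv$.

On the other hand, for small real $s>0$ we have $z(s)<0$, so $\log T(s)\ge-\sigma|z(s)|\ge-C\sigma s^2$. For small $\delta+v$, the two bounds give
$$
C\sigma(\delta+v)^2\ge cmv-\log D-P\log\big(1+m(\delta+v)\big).\tag{17}
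$$

**Proof of b).** Use (17) with $\delta=P=0$, $D=m^9$ and $v=A(\log m)/m$, where $A$ is a large constant. This gives $\sigma\ge cm^2/\log m$. Hence $t^2\le m/\sigma\le t_*^2$, and (16) gives $t^2\sigma\le C\log m$. Therefore $t\le C(\log m)/m$.

**Proof of a).** Let $c_2\in(0,1]$ be a constant, to be fixed below. If $\sigma\ge c_2m^2$, then $t^2\le1/(c_2m)\le t_*^2$, and (16) proves the claim with $t_k=t$. From now on assume $\sigma<c_2m^2$.

Put $F(w)=\prod_l(1-w^2/t_l^2)^{-1}$, so that $T(s)=F(w(s))$ near zero. The poles of $F$ are real and symmetric. Hence $|F(x+\jmath y)|$ is even in $x$ and in $y$, and decreases with $|y|$. Define
$$
\Psi(x)=\log|F(x+\jmath/m)|-40\log(1+mx),\qquad0\le x\le\bar x:=m^{-3/4}.
$$
Clearly $\Psi(0)\le0$. Since $|\eta_{\bar x}|\le1/m$, we have $|F(\bar x+\jmath/m)|\le|T(\jmath\omega_{\bar x})|\le m^9$. As $(m\bar x)^{40}=m^{10}$, it follows that $\Psi(\bar x)<0$.

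*The maximum of $\Psi$ is positive.* Suppose that it is not. Let $s=\delta+\jmath\omega$ with $\delta=2\sqrt\kappa/m$. If $|\omega|\le\sqrt\kappa\,\bar x/2$, then $w(s)=\jmath\kappa^{-1/2}s+O(m^{-3/2})$. Thus $\operatorname{Im}w\ge1/m$ and $|\operatorname{Re}w|\le\min\{\bar x,C|s|\}$, which gives
$$
|T(s)|\le(1+m|\operatorname{Re}w|)^{40}\le C|1+ms|^{40}.
$$
For all other $\omega$, we have $|T(s)|\le m^9\le C|1+ms|^{40}$ as well.

Apply (17) with $D=C$, $P=40$ and $v=A/m$. For a large constant $A$, its right side is at least one. Hence $\sigma\ge cm^2$, with $c$ independent of $c_2$. Fixing $c_2\le c$ gives a contradiction.

*There is a pole near the maximum.* Let $x\in(0,\bar x)$ maximize $\Psi$. Let $\xi$ range over the $2m$ poles $\pm t_l$, with multiplicity, and put
$$
\Delta_\xi=x-\xi,\qquad E_\xi=\Delta_\xi^2+m^{-2}.
$$
The conditions $\Psi'(x)=0$ and $\Psi''(x)\le0$ give
$$
\Big|\sum_\xi\frac{\Delta_\xi}{E_\xi}\Big|\le40m,\qquad\sum_\xi\frac{\Delta_\xi^2-m^{-2}}{E_\xi^2}<0.\tag{18}
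$$
By the second inequality, some pole is within $1/m$ of $x$. Since $x>0$, we may take a positive one, $t_k$. Then $t_k\le2\bar x\le t_*$.

*Moving to the resonance.* Put $h=t_k-x$ and $\eta=\eta_{t_k}$. Then $|h|<1/m$ and $|\eta|\le Ct_k^2\le Cm^{-3/2}$. The ratios $q_\xi=|t_k+\jmath\eta-\xi|^2/E_\xi$ satisfy
$$
q_\xi-1=\frac{2h\Delta_\xi+h^2+\eta^2-m^{-2}}{E_\xi}\le\frac{2h\Delta_\xi}{E_\xi}+m^2\eta^2 .
$$
By (18), $\sum_\xi(q_\xi-1)\le80+2m^3\eta^2\le C$.

For one copy of the pole $t_k$, use $0\le q_\xi\le m^2\eta^2$. For all other poles, use $q_\xi\le\exp(q_\xi-1)$. This gives $\prod_\xi q_\xi\le Cm^2\eta^2$. Since $\Psi(x)>0$ and $1+mx\ge\max\{1,mt_k\}$,
$$
|T(\jmath\omega_{t_k})|=\frac{|F(x+\jmath/m)|}{\prod_\xi q_\xi^{1/2}}\ge\frac{c(1+mx)^{40}}{mt_k^2}\ge\frac c{t_k}\max\{1,mt_k\}^{39}.
$$
Because $\sigma\le m^2$, this implies a). ∎
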